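# The Target Is Almost Never Its Own Best Source: On Optimal Source Tasks in Transfer Learning between Linear Regression Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which source task should be given to a learner whose parameters are then transferred to a target regression task. Dar and Baraniuk showed that, for the minimum $\ell_2$-norm interpolator, the best source can differ from the target. We show that this is a general law.

Under a mild regularity condition, we characterize all learners for which the target is its own best source, for any numbers of examples, parameters and transferred parameters. They correspond to the entire solutions of one elliptic equation, which for orthogonal designs is the logarithmic Schrödinger equation. For every other regular learner, almost every target is strictly beaten by an arbitrarily small componentwise distortion of itself.

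Two rigidity theorems follow. Among convex regularized methods, interpolators and limits of Bayes rules, the only exceptions copy a projection of the least squares solution and freeze the rest. An *admissible* learner can be an exception only if it learns at most two parameters. In high dimensions we find the optimal amplification of the source, which is the same for all optimal learners, and the exact accuracy that must be given up to make the target its own best source.

## 1. Introduction

Transfer learning usually rests on the premise that a source task is more useful when it is closer to the target. The ideal source would then be the target itself.

Dar and Baraniuk [7] found a counterexample in linear regression. They fit the source by minimum $\ell_2$-norm least squares and transfer a subset of the parameters. If the fit is overparameterized, the best source amplifies the target on the transferred coordinates and vanishes elsewhere. They trace the amplification to the bias of the interpolator. This suggests a defect of one estimator, which a better estimator might not have.

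In this paper we let the learner be arbitrary and reach the opposite conclusion. Call a learner *faithful* if every target is its own best source. Our results are as follows.

1. **Classification (Theorem 3.1).** Regular faithful learners are described exactly by the solutions of
$$\operatorname{tr}(\Sigma\nabla^2\phi)+\tfrac12\|\nabla\phi\|^2+\phi=0 .$$
There is also a zero–one law. Either every target is a globally optimal source for itself, or almost no target is even a locally optimal one.

2. **Impossibility (Theorem 4.1).** A faithful learner that is convex regularized, interpolating, or a limit of Bayes rules must be a fixed projection of the least squares solution. If it is admissible, the projection has rank at most two. So a learner that cannot be improved on its own task, and that learns more than two parameters, is almost never best trained on the task of interest.

3. **Exact size of the effect (Theorems 5.1 and 5.2).** In proportional dimensions, all asymptotically optimal learners prefer the same amplification of the target. At low signal-to-noise ratio it tends to $3/2$ and multiplies the explained variance by $27/16$. We also find the best possible error of an asymptotically faithful learner. It always loses a positive fraction of the explained variance, and never more than one quarter.

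### 1.1. Related Work

The closest result is the optimal componentwise task relation in [7, Section 5]. Ildiz et al. [16] derive the optimal surrogate task for ridgeless regression with general covariance. Boharon and Dar [3] correct the bias of overparameterized pretrained models, and [8] studies regularization toward a source interpolator. Hedges [15] fixes the two tasks and shows that the ridge penalty that is best for the source is generally not best for transfer. Each of these works concerns a specific family of linear estimators. We know of no earlier classification over general learners.

Faithfulness is a form of incentive compatibility: whoever chooses the source gains nothing by misrepresenting the target. Eliaz and Spiegler [11] show that penalized regression can reward misreported covariates, and Dekel et al. [9] study strategically chosen labels. In machine teaching [19], the teacher chooses the entire training set and can offset a regularizer. Here only the task is chosen, and the inputs and noise are not controlled.

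We borrow several tools. The convex potential in Appendix A is standard in mechanism design [20]. The unbiased risk identity is Stein's [21], and the description of admissible rules goes back to Brown [4, 5]. Our a priori estimates adapt the maximum principle arguments of Li–Yau [18] and Hamilton [14]; see [6] for the logarithmic nonlinearity. The logarithmic Schrödinger equation was introduced in [2], and its decaying positive solutions are studied in [22]. We need solutions without decay, and an anisotropic version of the equation.

### 1.2. Paper Organization

Section 2 defines the problem. Section 3 characterizes faithful learners. Section 4 determines when a distorted source is beneficial. Section 5 quantifies the effect in high dimensions, and Section 6 concludes. The proofs are in Appendices A–C.

## 2. Transfer Learning with an Arbitrary Source Learner: Problem Definition

### 2.1. Source Task: Data Model and Learners

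The source data are $Z\in\mathbb R^{\tilde n\times d}$ and
$$v=Z\theta+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_{\tilde n}),\qquad\sigma>0,$$
with $\xi$ independent of $Z$. The sizes $\tilde n$ and $d$ are arbitrary. We consider two input models.

- **(F)** $Z$ is any fixed matrix.
- **(G)** The rows of $Z$ are i.i.d. $\mathcal N(0,\Gamma)$, where $\Gamma$ ranges over a nonempty connected open set of positive definite matrices. An arbitrarily small ball around $I_d$ is allowed.

In model (F), references to $\Gamma$ and to "almost every $Z$" should be ignored. The choice $Z=I$ covers general nonparametric regression, evaluated at the training inputs.

A *learner* is a measurable map $\hat\theta(Z,v)\in\mathbb R^d$ with $\mathbb E_\theta\|\hat\theta\|^2<\infty$ for all $\theta$ and $\Gamma$. Learners that agree almost surely are identified. We call a learner

- *regular* if it is a function of the sufficient statistic $(Z^TZ,Z^Tv)$ and, for almost every $Z$, its fitted values $Z\hat\theta$ are locally bounded in $v$;
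- *nonexpansive* if it is regular and its fitted values are $1$-Lipschitz in $v$;
- a *limit of Bayes rules* if it is an almost everywhere limit of posterior means for finitely supported priors on $(\theta,\Gamma)$;
- *admissible* if no learner has risk $\mathbb E_\theta\|\hat\theta-\theta\|^2$ at most as large for all $(\theta,\Gamma)$ and smaller for some.

Least squares with any convex penalty or constraint is nonexpansive, by monotonicity of the subdifferential, provided ties are broken using the sufficient statistic. Minimum-norm interpolators, for any norm, are nonexpansive under the same proviso.

### 2.2. Target Task: Data Model and Transfer Error

The target data are $y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times d}$ is standard Gaussian and $\epsilon\sim\mathcal N(0,\sigma_\epsilon^2I_n)$. In [7] the tasks are related by $\theta=H\beta+\eta$. The coordinates in a set $\mathcal T$ of size $t$ are copied from $\hat\theta$, and $p$ other coordinates are fitted to the target data.

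Let $Q$ be the orthogonal projection onto the coordinate subspace $\mathbb R^{\mathcal T}$. Define the *transfer error*
$$\mathcal E(\theta,\beta)=\mathbb E_\theta\|Q\hat\theta-Q\beta\|^2 .$$
For $|p-n|\ge2$, Theorem 3.1 of [7] gives the target generalization error in the form $c_0(\beta)+c_1\mathcal E(\theta,\beta)$ with $c_1>0$. Its proof uses only the independence of $\hat\theta$ from the target data, so it applies to every learner.

The same form holds, with $Q=I$, for fine-tuning rules $\hat\beta=\hat\theta+\psi(X^TX)X^T(y-X\hat\theta)$ that have finite error and depend on $\hat\theta$. This follows from the rotation invariance of $X$. It includes gradient descent started at $\hat\theta$ and ridge regularization toward $\hat\theta$. In all these cases the best source minimizes $\mathcal E(\cdot,\beta)$.

**Definition 2.1.** A learner is *faithful* if $\mathcal E(\beta,\beta)\le\mathcal E(\theta,\beta)$ for all $\theta,\beta,\Gamma$. A pair $(\beta,\Gamma)$ is *stationary* if
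$$D(\beta):=\nabla_\theta\,\mathcal E(\theta,\beta)\big|_{\theta=\beta}=0 .$$

For a faithful learner, the relation $H=I_d$, $\eta=0$ is optimal for every target. As in [7], the learner is not told $H$ and its output is transferred unchanged. An amplified source therefore has more signal but may cause an overshoot.

## 3. The Learners for Which the Target Is the Best Source

### 3.1. Analytical Characterization

Given $Z$, define
$$\mathcal V=\operatorname{row}(Z)\cap\mathbb R^{\mathcal T},\qquad x=P_{\mathcal V}Z^+v,\qquad \Sigma=\sigma^2P_{\mathcal V}(Z^TZ)^+P_{\mathcal V},$$
where $P_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$. This space consists of the directions that are both identifiable and transferred. We have $x\sim\mathcal N(P_{\mathcal V}\theta,\Sigma)$, and $\Sigma$ is positive definite on $\mathcal V$.

**Theorem 3.1.** *In model (F) or (G), the following are equivalent for a regular learner.*

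*(a) The learner is faithful.*

*(b) The stationary pairs $(\beta,\Gamma)$ form a set of positive Lebesgue measure.*

*(c) For almost every $Z$,*
$$Q\hat\theta=a+x+\nabla\phi(x),\tag{3.1}$$
*where $a\in\mathbb R^{\mathcal T}\cap\mathcal V^\perp$ and $\phi\in C^\infty(\mathcal V)$ may depend on $Z$, and*
$$\operatorname{tr}(\Sigma\nabla^2\phi)+\tfrac12\|\nabla\phi\|^2+\phi=0\quad\text{on }\mathcal V.\tag{3.2}$$

*If these conditions fail, then for almost every $(\beta,\Gamma)$ there are diagonal matrices $H$, arbitrarily close to $I_d$, with $\mathcal E(H\beta,\beta)<\mathcal E(\beta,\beta)$.*

*In model (F), every solution of (3.2) defines a faithful learner through (3.1). No growth condition is needed.*

The proof is in Appendix A. Equation (3.2) expresses only first-order optimality. Global optimality follows because every entire solution satisfies $\nabla^2\phi\succeq-I$.

### 3.2. Linear and Nonlinear Faithful Learners

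The quadratic solutions of (3.2) give the *projection rules*
$$Q\hat\theta=a+\Pi Z^+v .\tag{3.3}$$
Here $\Pi$ is the orthogonal projection onto a subspace of $\mathcal V$, $\Pi a=0$, and both may depend on $Z$ but not on $v$. In a suitable orthonormal basis, such a rule copies some coordinates of the minimum $\ell_2$-norm solution and freezes the others. This is the transfer mechanism of [7], with all source features in use.

When all parameters are transferred, (3.1) shows that a faithful regular interpolator must equal $Z^+v+a$ with $a\in\ker Z$. Faithfulness thus singles out the minimum $\ell_2$-norm interpolator, up to a label-independent shift.

There are also nonlinear faithful learners. If $\Sigma=\lambda I$, the substitution $u=e^{\phi/(2\lambda)}$ turns (3.2) into the stationary logarithmic Schrödinger equation
$$\lambda\Delta u+u\log u=0,\qquad u>0 .$$
In one dimension the energy $\lambda u'^2+u^2\log u-u^2/2$ is conserved, and it gives the complete list of solutions.

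- Energy $-1/2$ gives $u\equiv1$, which is least squares.
- Energy $0$ gives a Gaussian $u$, which is a frozen parameter.
- Each energy in $(-1/2,0)$ gives a periodic $u$. The learner $x+\phi'(x)$ is then a smooth rounding to a lattice.

Solutions with positive energy reach $u=0$ and are excluded. Sums of one-dimensional solutions $\phi$ along the eigenvectors of $\Sigma$ solve (3.2) in any dimension.

### 3.3. Partial Transfer from an Overparameterized Source

For generic $Z$ with $\tilde n\le d$, the dimension of $\mathcal V$ is $(\tilde n+t-d)_+$. When it vanishes, faithful learners transfer nothing. This conclusion needs neither regularity nor a family of covariances.

**Proposition 3.2.** *Let $Z$ be standard Gaussian and $\tilde n\le d-t$. If a possibly randomized learner is faithful, then $\mathcal E(\theta,\beta)$ does not depend on $\theta$.*

The proof is in Appendix A.5.

## 4. When Is a Distorted Source Beneficial?

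### 4.1. Convex, Bayesian and Admissible Learners

The nonlinear solutions of (3.2) cannot be produced by convex regularization or by Bayesian inference.

**Theorem 4.1.** *Consider model (F) or (G).*

*(i) A faithful nonexpansive learner is a projection rule.*

*(ii) Every limit of Bayes rules is regular. If it is faithful, it is a projection rule.*

*(iii) Every admissible learner is regular. If it is faithful, it is a projection rule with $\operatorname{rank}\Pi\le2$ for almost every $Z$.*

The proof is in Appendix B. Together with Theorem 3.1, it gives our main conclusion.

**Corollary 4.2.** *Suppose that a learner is admissible and is not a projection rule of rank at most two. Alternatively, suppose that it is nonexpansive and is not a projection rule. Then for almost every $(\beta,\Gamma)$, an arbitrarily small componentwise distortion of the target is a strictly better source than the target itself.*

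For example, with all parameters transferred in model (G), this applies to ridge regression, the Lasso, and the minimum $\ell_1$-norm interpolator for $\tilde n<d$, whenever the error is finite.

The number two is sharp. For $Z=I$, keeping two coordinates of $v$ and zeroing the rest is faithful. It is admissible because the sample mean is admissible in dimension two [23].

Pooling the source data with the target data does not avoid the conclusion. Let $Z$ and $X$ be fixed, with $Z$ of full column rank. Consider any estimator of $\beta$ from both datasets that is admissible in the submodel $\theta=\beta$. By Theorem 4.1(iii), it is a function of the pooled weighted least squares estimate. Under a source $\theta$, that estimate has its submodel law at the parameter $\beta+J(\theta-\beta)$, where
$$J=\left(\sigma^{-2}Z^TZ+\sigma_\epsilon^{-2}X^TX\right)^{-1}\sigma^{-2}Z^TZ .$$
Since $J$ is invertible, stationarity is unchanged, and Corollary 4.2 applies.

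### 4.2. Benefits of Amplification

For a Bayes learner, one distortion is beneficial on average under every prior.

**Proposition 4.3.** *Let $\hat\theta$ be the posterior mean for a compactly supported prior, and let $K$ be the posterior covariance. Let $Z$ have any law with $\mathbb E\|Z\|_F^2<\infty$, and draw $\beta$ from the prior independently of $Z$. Then*
$$\frac{d}{dh}\,\mathbb E\,\mathcal E(h\beta,\beta)\Big|_{h=1}=-\frac{2}{\sigma^2}\,\mathbb E\|ZKQ\|_F^2 .$$
*This is negative unless $Q\hat\theta$ ignores the labels.*

The identity is a mismatched version of the known formula for the derivative of the minimum mean square error [13]. It is proved in Appendix B.4.

## 5. The Optimal Amplification and the Price of Faithfulness

We now take $Z$ exactly standard Gaussian, as in [7], and transfer all parameters. Let $d/\tilde n\to\gamma\in(0,\infty)$ with $\sigma$ fixed. In this section learners may be randomized and need not be regular.

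For a signal norm $\rho$, let $\kappa(\rho)\in[0,\min\{1,1/\gamma\})$ solve
$$\rho^2(1-\kappa)(1-\gamma\kappa)=\gamma\sigma^2\kappa .\tag{5.1}$$
The limiting minimax risk on the sphere of radius $\rho$ is $\rho^2(1-\kappa)$, and optimally tuned ridge regression attains it [10]. Thus $\kappa\rho^2$ is the optimal explained variance. Put
$$\nu(\rho)=\frac{\rho\,\kappa'(\rho)}{\kappa(\rho)}=2\left(1+\frac{\kappa}{1-\kappa}+\frac{\gamma\kappa}{1-\gamma\kappa}\right)^{-1}.$$
This function decreases strictly from $2$ to $0$.

**Theorem 5.1.** *Suppose that a sequence of learners satisfies*
$$\limsup_{d\to\infty}\sup_{\|\theta\|=\rho}\mathcal E(\theta,\theta)\le\rho^2(1-\kappa(\rho))\quad\text{for every }\rho>0 .$$
*If $\beta$ is uniform on the sphere of radius $b>0$, then for every $h>0$,*
$$\mathbb E\,\mathcal E(h\beta,\beta)\to b^2\big[1-h(2-h)\,\kappa(hb)\big].$$
*The limit has a unique minimizer. It lies in $(1,3/2)$ and solves*
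$$h=1+\frac{\nu(hb)}{2+\nu(hb)} .$$

As $b\to0$, the optimal $h$ tends to $3/2$. The explained variance is then larger than with the identical source by a factor tending to $h^3(2-h)=27/16$.

Next we ask what it costs to remove this gain. Call a sequence of learners *asymptotically faithful up to radius $b$* if
$$\sup_{\|\beta\|\le b}\Big[\mathcal E(\beta,\beta)-\inf_{\theta\in\mathbb R^d}\mathcal E(\theta,\beta)\Big]\to0 .$$

**Theorem 5.2.** *The equation*
$$2\rho\,\delta\,\delta'=(1+\delta)\big[\nu-(2+\nu)\delta\big]\tag{5.2}$$
*has a unique solution $\delta:(0,\infty)\to(0,1)$, and this solution satisfies $\nu/(2+\nu)\le\delta\le1/2$.*

*Every sequence of learners that is asymptotically faithful up to radius $b$ obeys*
$$\liminf_{d\to\infty}\sup_{\|\beta\|=b}\mathcal E(\beta,\beta)\ \ge\ b^2(1-\kappa(b))+\delta(b)^2\,\kappa(b)\,b^2 .$$
*A rescaled ridge estimator is asymptotically faithful up to radius $b$ and attains this bound.*

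Both theorems are proved in Appendix C. The best faithful learner inflates the optimal ridge solution by the factor $1+\delta$, so it supplies the exaggeration itself. In doing so it loses the fraction $\delta^2$ of the explained variance. This fraction is positive at every parameterization level and tends to $1/4$ as $b\to0$.

## 6. Conclusions

The preference for a distorted source found in [7] does not require interpolation or overparameterization. Among regular learners it is absent exactly for the solutions of (3.2). Among the standard classes of learners it is absent only for least squares with copied and frozen coordinates. Admissibility leaves room for at most two such learned coordinates, and in high dimensions even approximate faithfulness has a nonvanishing cost.

Our results concern Gaussian noise and squared error, and they leave the norm of the source unconstrained. In model (G), Corollary 4.2 holds for almost every input covariance and makes no claim about a prescribed one. The case $\Gamma=I_d$ is covered by Propositions 3.2 and 4.3 and by Section 5. Classification losses and sources of constrained norm remain open.

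## Appendix A. Proofs for Section 3

Write $W=Z^TZ$, $s=Z^Tv/\sigma^2$, $f=Q\hat\theta$, and
$$m(\theta)=\mathbb E_\theta f,\qquad q(\theta)=\mathbb E_\theta\|f\|^2,\qquad U(\theta)=2m(\theta)\cdot\theta-q(\theta).$$
Expanding the square gives
$$\mathcal E(\theta,\beta)-\mathcal E(\beta,\beta)=U(\beta)-U(\theta)-2m(\theta)\cdot(\beta-\theta).\tag{A.1}$$

### A.1. Analyticity and Reduction to a Fixed Design

Both models are exponential families. In (G), the statistic $(s,-W/2)$ has natural parameter $(\theta,\Gamma^{-1}+\theta\theta^T/\sigma^2)$, which ranges over an open set. Hence $m$ and $q$ are real analytic in $(\theta,\Gamma)$ and can be differentiated under the integral [5, Chapter 2]. By (A.1),
$$D=2m-\nabla U .$$

Clearly (a) implies (b). By analyticity, (b) implies $D\equiv0$.

If (b) fails, then for almost every pair we have $D(\beta)\ne0$ and all $\beta_j\neq0$. The matrix $H=I-\varepsilon\operatorname{diag}(D_j/\beta_j)$ gives $H\beta=\beta-\varepsilon D(\beta)$, which lowers the error for small $\varepsilon>0$.

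Now consider (G) with $D\equiv0$. For almost every $W$, the conditional second moment of $\hat\theta$ is finite for all rational $\theta$. By Hölder's inequality it is then finite for all $\theta$. Moreover,
$$D(\beta)=\mathbb E_\beta\big[\|f-Q\beta\|^2\,(s-W\beta/\sigma^2)\big]=\mathbb E_\Gamma D_W(\beta),$$
where $D_W$ is the corresponding gradient in the fixed-design problem.

The last expectation is a nonzero multiple of a Laplace transform evaluated at $\Gamma^{-1}$, and it vanishes on an open set. By uniqueness of Laplace transforms, $D_W(\beta)=0$ for almost every $W$. This holds simultaneously for all rational $\beta$, and by continuity for all $\beta$.

Conversely, faithfulness for almost every fixed $Z$ implies faithfulness in (G). It therefore suffices to treat model (F).

### A.2. Auxiliary Estimates for Entire Solutions

For a solution $\phi$ of (3.2), put $\tau=\operatorname{tr}\Sigma$ and
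$$L=\operatorname{tr}(\Sigma\nabla^2)+\nabla\phi\cdot\nabla,\qquad k=\tfrac12\|\nabla\phi\|^2,\qquad C=I+\nabla^2\phi .$$
Equation (3.2) and its first two derivatives give
$$L\phi=k-\phi,\qquad L\nabla\phi=-\nabla\phi,\qquad LC=C-C^2.\tag{A.2}$$

**Lemma A.1.** *Every smooth solution of (3.2) on $\mathcal V$ satisfies*
$$\phi\le2\tau,\qquad \|\nabla\phi(x)\|\le c+2\|x\|,\qquad C\succeq0,$$
*for some constant $c$.*

*Proof.* Assume $\mathcal V\neq\{0\}$. Suppose that $\zeta^2F$ has a local maximum at a point where $\zeta,F>0$. There, $\log F+2\log\zeta$ has zero gradient and nonpositive image under $L$. Hence
$$\frac{LF}{F}\le-\frac{2L\zeta}{\zeta}+\frac{6\,\nabla\zeta^T\Sigma\nabla\zeta}{\zeta^2}.\tag{A.3}$$

*Gradient bound.* Let $G=k+2\phi$. By (3.2), $\operatorname{tr}(\Sigma\nabla^2\phi)=-(G+k)/2$. By (A.2) and Cauchy–Schwarz,
$$Lk=\operatorname{tr}\big(\Sigma(\nabla^2\phi)^2\big)-2k\ \ge\ \frac{(G+k)^2}{4\tau}-2k .$$
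Adding $2L\phi=2k-2\phi$ gives $LG\ge (G+k)^2/(4\tau)-G$. Wherever $G>0$, it follows that
$$\frac{LG}{G}\ge\frac{G+k}{4\tau}-1 .$$

Take $\zeta=1-\|x\|^2/N^2$ on the ball of radius $N$. At a positive maximum of $\zeta^2G$, (A.3) gives
$$\frac{G+k}{4\tau}-1\le\frac{28\tau}{N^2\zeta^2}+\frac{4\sqrt{2k}}{N\zeta}\le\frac{60\tau}{N^2\zeta^2}+\frac{k}{4\tau}.$$
So $\zeta^2G\le4\tau+240\tau^2/N^2$ on the whole ball. Letting $N\to\infty$ gives $G\le4\tau$, that is,
$$\|\nabla\phi\|^2\le4(2\tau-\phi).$$
Thus $\phi\le2\tau$, and $\sqrt{1+2\tau-\phi}$ is $1$-Lipschitz. The linear bound on $\nabla\phi$ follows.

*Hessian bound.* For a unit vector $e$, let $F=-e^T\nabla^2\phi\,e$. By (A.2),
$$LF=\|\nabla^2\phi\,e\|^2-F\ge F^2-F .$$
Let $\ell=\log(1+\|x\|^2)$. Then $\|\nabla\ell\|\le1$, and $L\ell$ is bounded above by the gradient bound.

Take $\zeta=1-\ell/N$ on $\{\ell\le N\}$, with $N\ge1$. At a positive maximum of $\zeta^2F$, (A.3) gives $F-1\le c'/(N\zeta^2)$, with $c'$ independent of $N$. Hence $\zeta^2F\le1+c'/N$ on this set. Letting $N\to\infty$ gives $F\le1$. ∎

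### A.3. Stationarity Implies (c)

Assume $D\equiv0$. The Jacobian of $m$ is then $\nabla^2U/2$, which is symmetric. Its range lies in $\mathbb R^{\mathcal T}$, and its kernel contains $\ker Z$. By symmetry, its range lies in $\mathcal V$ and its kernel contains $\mathcal V^\perp$. So $m-P_{\mathcal V}m$ is a constant $a$, and $m$ is invariant under translations in $\mathcal V^\perp$.

The learner is a function of $Z^+v$. This statistic forms a complete Gaussian location family on $\operatorname{row}(Z)$. Both properties of $m$ therefore pass to $f$, and
$$f=a+x+g(x)$$
almost surely, for some $g:\mathcal V\to\mathcal V$. Since $x+g(x)=P_{\mathcal V}Z^+Z\hat\theta$, regularity makes $g$ locally bounded.

For $\theta\in\mathcal V$, let $\bar g(\theta)=\mathbb E_\theta g$ and $r(\theta)=\mathbb E_\theta\|x+g(x)-\theta\|^2$. Differentiating the Gaussian density gives
$$r=\tau+2\operatorname{div}(\Sigma\bar g)+\mathbb E_\theta\|g\|^2,\qquad D=\nabla r+2\bar g.\tag{A.4}$$
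Hence $D$ is the Gaussian convolution of the vector-valued distribution
$$T=\nabla\big(2\operatorname{div}(\Sigma g)+\|g\|^2\big)+2g .$$

Let $p_0$ be the density of $\mathcal N(0,\Sigma)$. By the Leibniz rule and the finite second moments, $Tp_0$ is a finite sum of derivatives of integrable functions with all exponential moments. Its Laplace transform is therefore entire. At the real point $\Sigma^{-1}\theta$ it equals $e^{\theta^T\Sigma^{-1}\theta/2}D(\theta)=0$. So the Fourier transform of $Tp_0$ vanishes, and $T=0$.

Define the distribution
$$\phi=-\operatorname{div}(\Sigma g)-\tfrac12\|g\|^2 .$$
The identity $T=0$ says that $\nabla\phi=g$. Thus $\phi$ is locally Lipschitz and solves (3.2) in distributions. In particular, $\operatorname{tr}(\Sigma\nabla^2\phi)$ is locally bounded. Interior elliptic regularity gives $\phi\in C^{1,\alpha}_{\rm loc}$, and repeated Schauder estimates give $\phi\in C^\infty$ [12]. This proves (c).

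### A.4. Condition (c) Implies Faithfulness

By Lemma A.1, $\nabla\phi$ grows at most linearly and $\phi$ at most quadratically. So the learner has finite error, and Gaussian convolution commutes with the derivatives below.

For $\theta\in\mathcal V$, (A.4) and (3.2) give $r=\tau-2\mathbb E_\theta\phi$. Hence $\nabla r=-2\bar g$. The part of $\mathcal E(\theta,\beta)$ that depends on $\theta$ involves only $P_{\mathcal V}\theta$ and $P_{\mathcal V}\beta$. Therefore $D\equiv0$ on $\mathbb R^d$, which means $\nabla U=2m$.

Since $C\succeq0$, the map $x\mapsto x+\nabla\phi(x)$ is monotone, and so is its Gaussian average. Thus $m$ is monotone and $U$ is convex. The right side of (A.1) is then nonnegative. This completes the proof of Theorem 3.1. ∎

### A.5. Proof of Proposition 3.2

Faithfulness says that
$$U(\beta)=\max_\theta\,[2m(\theta)\cdot\beta-q(\theta)].$$
So $U$ is convex, depends only on $Q\beta$, and has the subgradient $2m(\beta)$ at $\beta$. If $U$ is differentiable at $\theta\in\mathbb R^{\mathcal T}$, then $m$ and $q$ are constant on $\theta+\ker Q$.

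Take two such points $\theta$ and $\theta'$. Add to each an independent $\mathcal N(0,\lambda I)$ vector supported on $\mathcal T^c$. This leaves the first two moments of $f$ unchanged.

Given $Z$, the two resulting laws of $v$ are Gaussian. Their means differ by $Z(\theta-\theta')$, and their common covariance is $\sigma^2I+\lambda Z_{\mathcal T^c}Z_{\mathcal T^c}^T$. The matrix $Z_{\mathcal T^c}$ has full row rank almost surely. So the total variation distance $\Delta_\lambda$ between the two data laws tends to zero as $\lambda\to\infty$. By Cauchy–Schwarz,
$$\|m(\theta)-m(\theta')\|^2\le2\Delta_\lambda\,(q(\theta)+q(\theta'))\to0 .$$

Thus $\nabla U$ is almost everywhere constant, and $U$ is affine. It follows that $m$ and $q$ are constant. ∎

## Appendix B. Proofs for Section 4

Fix $Z$. To obtain a projection rule from (3.1), it suffices to show that $C$ is constant. Indeed, (A.2) then gives $C^2=C$ and $C\nabla\phi=0$. So $\Pi=C$ is an orthogonal projection, and $x+\nabla\phi(x)=\Pi x+c$ with $\Pi c=0$.

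### B.1. Nonexpansive Learners

*Step 1: $\phi$ is concave.* Define a norm on $\mathcal V$ by
$$\|x\|_*=\min\{\|v\|:P_{\mathcal V}Z^+v=x\}.$$
Given $x,x'$, choose preimages $v,v'$ with $\|v-v'\|=\|x-x'\|_*$. Since $x+\nabla\phi(x)=P_{\mathcal V}Z^+Z\hat\theta(v)$, this map is $1$-Lipschitz for $\|\cdot\|_*$. The eigenvalues of its symmetric Jacobian $C$ are therefore at most one. With Lemma A.1, we get $0\preceq C\preceq I$.

*Step 2: if $\partial_e\phi\ge0$ everywhere, then $\partial_e\phi\equiv0$.* The function $F=\partial_e\phi$ satisfies $LF=-F$. By the strong maximum principle it is identically zero or everywhere positive. Suppose it is positive.

Concavity gives $x\cdot\nabla\phi(x)\le\phi(x)-\phi(0)\le2\tau-\phi(0)$. Hence, for $\zeta=1-\|x\|^2/N^2$ on the ball of radius $N$,
$$L\zeta^2=2\zeta L\zeta+2\nabla\zeta^T\Sigma\nabla\zeta\ \ge\ \frac{-c_1\zeta+c_2(1-\zeta)}{N^2},$$
with $c_1,c_2>0$ independent of $N$. The right side is nonnegative when $\zeta\le c_2/(c_1+c_2)$. Elsewhere it is at least $-\zeta^2/2$ once $N$ is large.

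At an interior maximum of $\zeta^2/F$, however,
$$\frac{L\zeta^2}{\zeta^2}\le \frac{LF}{F}=-1 .$$
This is a contradiction.

*Step 3: $C$ is constant.* Restrict $\phi$ to the orthogonal complement of $\{e:\partial_e\phi\equiv0\}$. If this complement is trivial, we are done. Otherwise the restriction solves (3.2) with the compression of $\Sigma$. By Step 2 it has no direction of recession. Being concave, it has compact superlevel sets.

Let $F=e^TCe$ for a fixed $e$ in this complement. This function is bounded, and $LF=e^T(C-C^2)e\ge0$. For $\varepsilon>0$, the function $F+\varepsilon\phi$ attains its maximum. At that point $L\phi\le0$, so $\phi\ge k\ge0$ by (A.2).

These maximizers all lie in the compact set $\{\phi\ge0\}$. Letting $\varepsilon\to0$ shows that $F$ attains its supremum. By the strong maximum principle, $F$ is constant. As $e$ was arbitrary, $C$ is constant, which proves (i). ∎

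### B.2. Limits of Bayes Rules

Posterior means are functions of $(W,s)$, and so is their limit. Fix a $Z$ for which the convergence holds for almost every $v$, and let $P=Z^+Z$.

For $s\in\operatorname{row}(Z)$, the $j$th posterior mean satisfies
$$P\hat\theta_j=\nabla\Lambda_j(s),\qquad\Lambda_j(s)=\log\int e^{s\cdot\vartheta}\,\pi_j(d\vartheta),$$
for a probability measure $\pi_j$ on $\operatorname{row}(Z)$ that may depend on $Z$.

By convexity, $\Lambda_j(s)\le s\cdot\nabla\Lambda_j(s)$. Thus $\sup_j\Lambda_j(s)<\infty$ for almost every $s$, and by convexity for every $s$. A subsequence of $\pi_j$ therefore converges weakly, together with its Laplace transforms and their gradients. Hence
$$P\hat\theta=\nabla\log M(s)$$
almost everywhere, where $M$ is the entire Laplace transform of a probability measure. In particular, the learner is regular.

Suppose now that it is faithful. By Theorem 3.1 and continuity, $P_{\mathcal V}\nabla\log M(s)=x+\nabla\phi(x)$ for all $s$. Restrict to $s\in\mathcal V$, where $x=\Sigma s$. With gradients taken in $\mathcal V$,
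$$\nabla\phi(\Sigma s)=\frac{\nabla M(s)}{M(s)}-\Sigma s.\tag{B.1}$$
Equation (3.2) expresses $\phi$ through its first two derivatives. So (B.1) shows that $\phi(\Sigma s)$ is an entire function divided by $M(s)^2$.

Let $e$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda$. Fix a real $s_0$ and put $M_0(z)=M(s_0+ze)$. By (B.1),
$$\frac{d}{dz}\,\phi\big(\Sigma(s_0+ze)\big)=\lambda\frac{M_0'(z)}{M_0(z)}-\lambda^2(e\cdot s_0+z).$$
This holds for real $z$, and hence as an identity of meromorphic functions on $\mathbb C$. The derivative of a meromorphic function has zero residues. The residue of $M_0'/M_0$ at a zero of $M_0$ is the order of that zero. Therefore $M_0$ has no zeros.

By Lemma A.1 and (B.1), $\nabla\log M$ grows at most linearly on real arguments. Hence
$$|M_0(z)|\le M_0(\operatorname{Re}z)\le e^{c(1+|z|^2)} .$$
By Hadamard's factorization theorem, $\log M_0$ is a polynomial of degree at most two.

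Thus $\log M$ is quadratic in each coordinate of an eigenbasis separately. By Lagrange interpolation it is a polynomial. Its gradient grows at most linearly, so its total degree is at most two. By (B.1), $C$ is constant, which proves (ii). ∎

### B.3. Admissible Learners

We use the following complete class theorem [5, Theorem 4A.12]; see also [17, Chapter 5, Theorem 7.15].

> Suppose that a model has strictly positive densities with respect to a $\sigma$-finite measure. Suppose that the loss is continuous, strictly convex in the action, and tends to infinity with the norm of the action. Then every admissible estimator is an almost everywhere limit of Bayes estimators for finitely supported priors.

Both of our models satisfy these assumptions. By (ii), an admissible learner is regular, and if it is faithful it has the form (3.3). The matrix $\Pi$ is the Jacobian of the conditional mean of $f$, so it is measurable in $Z$.

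Suppose that $j=\operatorname{rank}\Pi\ge3$ with positive probability. On that event, conditionally on $Z$, we have $w=\Pi\hat\theta\sim\mathcal N(\Pi\theta,S)$, with $S$ positive definite on the range of $\Pi$. Following [1], add to $\hat\theta$ the correction
$$-(j-2)\,\frac{S^{-1}w}{\|S^{-1}w\|^2}.$$
By Stein's identity [21], the conditional risk changes by $-(j-2)^2\,\mathbb E\|S^{-1}w\|^{-2}<0$ for every $\theta$. This contradicts admissibility and proves (iii). ∎

### B.4. Proof of Proposition 4.3

The Jacobian of the posterior mean with respect to $v$ is $KZ^T/\sigma^2$. Both $\hat\theta$ and $K$ are bounded, so we may differentiate under the expectation with $v=hZ\beta+\xi$. At $h=1$ the derivative is
$$\frac2{\sigma^2}\,\mathbb E\big[(\hat\theta-\beta)^TQKW\beta\big].$$
Since $\mathbb E[\beta(\hat\theta-\beta)^T\mid Z,v]=-K$, this equals
$$-\frac{2}{\sigma^{2}}\,\mathbb E\operatorname{tr}(QKWK)=-\frac{2}{\sigma^{2}}\,\mathbb E\|ZKQ\|_F^2 .$$
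It vanishes only if $QKZ^T=0$ almost surely, that is, only if $Q\hat\theta$ is constant in $v$. ∎

## Appendix C. Proofs for Section 5

### C.1. Auxiliary Results on Ridge Regression

The two facts below are essentially known [10]. We include short derivations.

*The ridge estimator.* Let $\lambda=\gamma\sigma^2/\rho^2$, and let $F_\gamma$ be the Marchenko–Pastur limit of the spectrum of $W/\tilde n$. The equation for its Stieltjes transform shows that the solution of (5.1) is
$$\kappa=\int\frac{z}{z+\lambda}\,dF_\gamma(z).$$
Let $\hat\theta_\lambda=(W+\tilde n\lambda I)^{-1}Z^Tv$, and suppose $\|\theta\|\to\rho>0$. Rotation invariance and concentration of quadratic forms give, in probability,
$$\hat\theta_\lambda\cdot\theta\to\kappa\rho^2,\qquad\|\hat\theta_\lambda\|^2\to\int\frac{\rho^2z^2+\gamma\sigma^2z}{(z+\lambda)^2}\,dF_\gamma(z)=\kappa\rho^2.\tag{C.1}$$
Since $\|\partial_\lambda\hat\theta_\lambda\|\le\|\hat\theta_\lambda\|/\lambda$, these limits persist if $\lambda$ is replaced by a consistent estimate.

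*An arbitrary learner.* Let the source be $\rho\omega$, with $\omega$ uniform on the unit sphere. Define
$$\mu_d(\rho)=\mathbb E[\hat\theta\cdot\omega],\qquad q_d(\rho)=\mathbb E\|\hat\theta\|^2,\qquad U_d(\rho)=2\rho\mu_d(\rho)-q_d(\rho).$$
We claim that, for fixed $\rho>0$,
$$\mu_d(\rho)^2\le(\kappa(\rho)+o(1))\,q_d(\rho).\tag{C.2}$$

Under the prior $\mathcal N(0,\rho^2I/d)$, the posterior is Gaussian with covariance $K\preceq\rho^2I/d$, and $\operatorname{tr}K\to\rho^2(1-\kappa)$ in probability. Anderson's inequality and the chi-square lower tail bound give, for every learner,
$$\mathbb P\big(\|\hat\theta-\theta\|^2\le\operatorname{tr}K-\varepsilon\big)\le e^{-\varepsilon^2d/(4\rho^4)}.$$
The event $\|\theta\|\in[\rho,\rho+1/d]$ has probability of order $d^{-1/2}$. So the displayed probability remains $o(1)$ after conditioning on it. On that event, replacing $\theta$ by $\rho\theta/\|\theta\|$ changes the data law by a Kullback–Leibler divergence of at most $\tilde n/(2\sigma^2d^2)\to0$.

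The Bayes risk on the sphere is therefore at least $\rho^2(1-\kappa)-o(1)$. Equivalently, $\mathbb E\|\mathbb E[\omega\mid Z,v]\|^2\le\kappa+o(1)$. Cauchy–Schwarz now gives (C.2).

### C.2. Proof of Theorem 5.1

The hypothesis gives $U_d(\rho)\ge\kappa\rho^2-o(1)$. In particular $q_d(\rho)$ is bounded. By (C.2),
$$U_d(\rho)\le\kappa\rho^2-\frac{(\mu_d-\kappa\rho)^2}{\kappa}+o(1).$$
Hence $\mu_d\to\kappa\rho$ and $q_d\to\kappa\rho^2$. The limit follows from
$$\mathbb E\,\mathcal E(h\beta,\beta)=b^2-2b\,\mu_d(hb)+q_d(hb).$$

A minimizer must lie in $(0,2)$. There, the logarithmic derivative of $h(2-h)\kappa(hb)$ is
$$\frac{1+\nu(hb)}{h}-\frac1{2-h}.$$
This is strictly decreasing in $h$. Its unique zero satisfies the stated equation, and $0<\nu<2$ places it in $(1,3/2)$. ∎

### C.3. Proof of Theorem 5.2

*The differential equation.* At $\delta=1/2$, (5.2) gives $\delta'<0$. On the decreasing curve $\delta=\nu/(2+\nu)$ it gives $\delta'=0$. So the strip between them is forward invariant. Start solutions at $\delta(\rho_0)=1/2$ and let $\rho_0\to0$. The Arzelà–Ascoli theorem gives a solution on $(0,\infty)$ that stays in the strip.

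For uniqueness, note that $w=1-\delta^2$ satisfies
$$\rho w'=2+2\sqrt{1-w}-(2+\nu)w .$$
For two solutions, $\rho^2|w_1-w_2|$ is therefore nonincreasing. It tends to zero as $\rho\to0$, so $w_1=w_2$.

Define
$$\mu_*=(1+\delta)\kappa\rho,\qquad q_*=(1+\delta)^2\kappa\rho^2,\qquad U_*=2\rho\mu_*-q_*=(1-\delta^2)\kappa\rho^2,$$
all extended by zero at $\rho=0$. Equation (5.2) gives
$$U_*'=2\mu_*,\qquad\frac{\rho\mu_*'}{\mu_*}=\frac{\nu(1+\delta)}{2\delta}>0 .$$
Thus $U_*$ is nonnegative and convex. Its tangent line inequality reads
$$2\rho_0\,\mu_*(\rho)-q_*(\rho)\le U_*(\rho_0)\qquad(\rho,\rho_0\ge0).\tag{C.3}$$
The bound in the theorem equals $b^2-U_*(b)$.

*Lower bound.* The worst-case error on the sphere is at least its average $b^2-U_d(b)$. It suffices to show $\limsup U_d(b)\le U_*(b)$. We may pass to a subsequence that realizes the limit superior and along which $U_d(b)$ is bounded below.

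Averaging asymptotic faithfulness over $\omega$ gives
$$U_d(\rho)\le\bar U_d(\rho):=\sup_{0\le\rho'\le b}\big[2\rho\,\mu_d(\rho')-q_d(\rho')\big]\le U_d(\rho)+o(1),$$
uniformly on $[0,b]$. Since $\mu_d^2\le q_d$, a lower bound on $U_d(\rho)$ bounds both $\mu_d(\rho)$ and $q_d(\rho)$. Apply this first at $b$. The choice $\rho'=b$ then bounds $U_d$ below on $[0,b]$, so $\mu_d$ and $q_d$ are uniformly bounded there.

The convex functions $\bar U_d$ are thus bounded and uniformly Lipschitz. Along a further subsequence they converge uniformly to a convex Lipschitz function $V$, with $V(0)\le0$.

Every limit point of $2\mu_d(\rho)$ is a subgradient of $V$ at $\rho$. At a point of differentiability, write $V'=2\mu$. Then (C.2) gives $\mu^2\le\kappa(2\rho\mu-V)$, or
$$(\mu-\kappa\rho)^2\le\kappa(\kappa\rho^2-V).$$
Wherever $V>U_*$, the right side is less than $(\delta\kappa\rho)^2$, and so $V'<U_*'$. Since $V(0)\le U_*(0)$, we conclude that $V\le U_*$ on $[0,b]$.

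*Attainment.* Let $\hat\rho^2=(\|v\|^2/\tilde n-\sigma^2)_+$ and $\hat\lambda=\gamma\sigma^2/\hat\rho^2$. Define
$$\hat\theta=\sqrt{q_*(\hat\rho)}\ \frac{\hat\theta_{\hat\lambda}}{\|\hat\theta_{\hat\lambda}\|}\quad\text{if }0<\hat\rho\le2b,$$
and $\hat\theta=0$ otherwise. This learner is bounded and rotation equivariant, so $m(\theta)$ is parallel to $\theta$.

Take any sources $\theta_d$ and any targets with $\|\beta_d\|\le b$. Along a subsequence,
$$\|\theta_d\|\to\rho\in[0,\infty],\qquad\|\beta_d\|\to\rho_0,\qquad\mathbb P(\hat\rho\le2b)\to\alpha .$$

If $\rho=\infty$, then $\alpha=0$ and the error tends to $\rho_0^2\ge\rho_0^2-U_*(\rho_0)$.

If $\rho<\infty$, then $\hat\rho\to\rho$ in probability. By (C.1) and bounded convergence, $q(\theta_d)\to\alpha q_*(\rho)$ and $\|m(\theta_d)\|\to\alpha\mu_*(\rho)$. For $\rho=0$ both limits are zero directly. Using (C.3) and $U_*\ge0$,
$$\liminf\mathcal E(\theta_d,\beta_d)\ge\rho_0^2-\alpha\big[2\rho_0\mu_*(\rho)-q_*(\rho)\big]\ge\rho_0^2-U_*(\rho_0).$$

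For $\theta_d=\beta_d$ we have $\alpha=1$, and the error tends to $\rho_0^2-U_*(\rho_0)$. The sequences were arbitrary. Hence the learner is asymptotically faithful up to radius $b$ and attains the bound. ∎

## References

[1] J. O. Berger, Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss, *Ann. Statist.*, 4 (1976).

[2] I. Białynicki-Birula and J. Mycielski, Nonlinear wave mechanics, *Ann. Physics*, 100 (1976).

[3] D. Boharon and Y. Dar, Transfer learning of linear regression with multiple pretrained models: Benefiting from more pretrained models via overparameterization debiasing, arXiv:2602.16531, 2026.

[4] L. D. Brown, Admissible estimators, recurrent diffusions, and insoluble boundary value problems, *Ann. Math. Statist.*, 42 (1971).

[5] L. D. Brown, *Fundamentals of Statistical Exponential Families*, Institute of Mathematical Statistics, 1986.

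[6] X. Cao, B. Fayyazuddin Ljungberg, and B. Liu, Differential Harnack estimates for a nonlinear heat equation, *J. Funct. Anal.*, 265 (2013).

[7] Y. Dar and R. G. Baraniuk, Double double descent: On generalization errors in transfer learning between linear regression tasks, *SIAM J. Math. Data Sci.*, 4 (2022), pp. 1447–1472.

[8] Y. Dar, D. LeJeune, and R. G. Baraniuk, The common intuition to transfer learning can win or lose: Case studies for linear regression, *SIAM J. Math. Data Sci.*, 6 (2024), pp. 454–480.

[9] O. Dekel, F. Fischer, and A. D. Procaccia, Incentive compatible regression learning, *J. Comput. System Sci.*, 76 (2010).

[10] L. H. Dicker, Ridge regression and asymptotic minimax estimation over spheres of growing dimension, *Bernoulli*, 22 (2016).

[11] K. Eliaz and R. Spiegler, The model selection curse, *Amer. Econ. Rev.: Insights*, 1 (2019).

[12] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

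[13] D. Guo, Y. Wu, S. Shamai, and S. Verdú, Estimation in Gaussian noise: Properties of the minimum mean-square error, *IEEE Trans. Inform. Theory*, 57 (2011).

[14] R. S. Hamilton, A matrix Harnack estimate for the heat equation, *Comm. Anal. Geom.*, 1 (1993).

[15] C. E. Hedges, Source-optimal training is transfer-suboptimal, arXiv:2511.08401, 2025.

[16] M. E. Ildiz, H. A. Gozeten, E. O. Taga, M. Mondelli, and S. Oymak, High-dimensional analysis of knowledge distillation: Weak-to-strong generalization and scaling laws, *ICLR*, 2025.

[17] E. L. Lehmann and G. Casella, *Theory of Point Estimation*, 2nd ed., Springer, 1998.

[18] P. Li and S.-T. Yau, On the parabolic kernel of the Schrödinger operator, *Acta Math.*, 156 (1986).

[19] J. Liu and X. Zhu, The teaching dimension of linear learners, *J. Mach. Learn. Res.*, 17 (2016).

[20] J.-C. Rochet, A necessary and sufficient condition for rationalizability in a quasi-linear context, *J. Math. Econom.*, 16 (1987).

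[21] C. M. Stein, Estimation of the mean of a multivariate normal distribution, *Ann. Statist.*, 9 (1981).

[22] W. C. Troy, Uniqueness of positive ground state solutions of the logarithmic Schrödinger equation, *Arch. Ration. Mech. Anal.*, 222 (2016).

[23] W. James and C. Stein, Estimation with quadratic loss, *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, vol. 1, 1961.
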